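# Certified Statistical Proper Orthogonal Decomposition for near-optimal feedback control with polylogarithmic complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal feedback stabilization is studied for nonlinear, parameter-dependent parabolic systems, including the two-dimensional Navier–Stokes equations. Statistical Proper Orthogonal Decomposition (SPOD) builds a reduced space from $N$ randomly sampled optimal trajectories. Its known error estimate concerns only the projection error and has the Monte Carlo rate $N^{-1/2}$.

We show that the Galerkin controller on this space can destabilize the system even when the projection error is zero. We replace it by a controller whose cost on the full system exceeds the optimum by at most a constant times the best approximation error. For $M$ analytic parameters, $O(\log^M(1/\varepsilon))$ trajectories and $O(\log^{M+2}(1/\varepsilon))$ modes then give, with high probability, a feedback that is stabilizing and $\varepsilon$-optimal for every parameter. No smallness of the data, uniqueness of optimal controls or second-order condition is assumed. Both exponents are sharp for the projection error. When the operators are polynomial in the parameter, the nonconvex online problem can be solved to the required accuracy in polylogarithmically many operations.

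## 1 Introduction

Steering an unstable flow to a steady state at minimal cost, under uncertain data, calls for a nonlinear feedback law. The optimal law is determined by a Hamilton–Jacobi–Bellman equation on an infinite-dimensional space. Near the steady state the value function is smooth and can be expanded in polynomials [3]. For large data the problem is nonconvex, and optimal controls may be nonunique and discontinuous in the data (see [13] for related examples).

A long-standing remedy is to design the feedback on a Proper Orthogonal Decomposition (POD) space [2]. Dolgov, Kalise and Saluzzi [1] compute this space from optimal trajectories with random parameters and initial conditions. For a system of dimension $d$ and $\ell$ modes, they bound the expected squared projection error by the truncated eigenvalues plus $O(d\ell/\sqrt N)$. In their Navier–Stokes experiment, however, $N=15$ suffices with $d>10^4$. This leaves two questions. Does a small projection error make the reduced feedback nearly optimal for the full system? How many trajectories and modes does this take?

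On the first question, a priori POD estimates for linear-quadratic problems involve the projection error of the adjoint as well [4, 5]. Reduced receding horizon controllers for linear parabolic equations are certified a posteriori in [6, 7]. For nonlinear systems, [8] guarantees full-order constraint satisfaction, and [9] builds a balanced reduction of the value function from optimal trajectories. For the Navier–Stokes equations, [10] proves local stability of a full-order scheme and assesses its POD version numerically. We know of no a priori rate for the closed-loop cost of a POD controller with large data.

On the second question, fast convergence is known when the solution is holomorphic in the parameter [11], also with scattered or random samples [12]. This hypothesis fails for global minimizers, which can jump and bifurcate.

We answer both questions. The Galerkin controller of [1] can fail with zero projection error. A penalty on the residual repairs it, using the same state snapshots and a fixed number of extra modes, and gives an analogue of Céa's lemma for the closed-loop cost. We then show that optimal trajectories, despite their jumps, are covered by finitely many analytic $M$-dimensional charts, and that random sampling sees every chart. The result is Theorem 1.

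Several ingredients have precedents. Tracking a plan whose initial state is optimized comes from tube model predictive control [14, 8], and penalizing model error is common in offline reinforcement learning [15]. Combining Lyapunov–Schmidt reduction with analytic geometry goes back at least to Simon [16]. Subanalytic value functions in finite dimensions are studied in [17]. Our proof of time analyticity adapts the parameter trick of [18] to degenerate minimizers.

Section 2 fixes the setting, and Section 3 presents the method and the main theorem. Sections 4–6 contain the proof, the sharpness of the exponents and the online cost. Section 7 gives the counterexample, and Section 8 treats the Navier–Stokes equations.

## 2 Background

### 2.1 Parameter-dependent optimal control problems

Let $V\subset H\subset V'$ be real Hilbert spaces with dense, compact embeddings and norms $\|\cdot\|_1$, $\|\cdot\|$, $\|\cdot\|_{-1}$. For an interval $I$, let $W(I)$ be the space with squared norm $\int_I(\|y\|_1^2+\|\dot y\|_{-1}^2)\,dt$. Set
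$$W=W(0,\infty),\qquad \mathcal V=L^2(0,\infty;V),\qquad \mathcal U=L^2(0,\infty;\mathbb R^m).$$
Every $y\in W$ satisfies $\sup_t\|y(t)\|\le\|y\|_W$ and $\|y(t)\|\to0$.

The parameter $\mu\in\mathcal P=[-1,1]^M$ has a probability density bounded away from zero. The dynamics and the cost are
$$\dot y+A(\mu)y=F(y,y)+B(\mu)u,\qquad y(0)=x(\mu),\tag{1}$$
$$J(y,u)=\int_0^\infty L(y,u)\,dt,\qquad L(y,u)=q(y)+|u|^2.$$
A solution $(y,u)\in W\times\mathcal U$ of (1) is called *admissible*, and $J^*(\mu)$ is the infimum of $J$ over admissible pairs. We assume the following.

**(A1)** The maps $A(\mu)\in\mathcal L(V,V')$, $B(\mu)\in\mathcal L(\mathbb R^m,H)$ and $x(\mu)\in V$ are real-analytic near $\mathcal P$. For some $\nu,\omega>0$, we have $\langle A(\mu)v,v\rangle\ge\nu\|v\|_1^2-\omega\|v\|^2$.

**(A2)** The quadratic form $q$ is continuous on $V$, and $q(v)\ge c\|v\|^2$. The map $F$ is symmetric and bilinear, with
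$$\|F(v,w)\|_{-1}^2\le C\|v\|\|v\|_1\|w\|\|w\|_1,\qquad \langle F(v,v),v\rangle\le C\|v\|\,q(v).$$

**(A3)** For each $\mu\in\mathcal P$ an admissible pair exists, and $-A(\mu)+B(\mu)K_0$ generates an exponentially stable semigroup for some $K_0\in\mathcal L(H,\mathbb R^m)$.

Constants $C,c>0$ may change from line to line. They depend on the problem, including $M$, but never on $\mu$, the samples or the reduced space.

By (A2), $F:W\times W\to\mathcal V'$ is bounded. As for the two-dimensional Navier–Stokes equations, the contraction principle gives unique local solutions from any state in $H$, also under a bounded affine feedback. They continue as long as their $W$-norm stays finite.

If $y_n\rightharpoonup0$ in $W$, then $F(y_n,y_n)$ is bounded in $\mathcal V'$. It tends to zero in $L^1(0,T;V')$ for every $T$, by the Aubin–Lions lemma. Hence $y\mapsto F(y,y)$ is weakly sequentially continuous, and so is the residual
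$$r(z,v)=\dot z+A(\mu)z-F(z,z)-B(\mu)v .$$

**Lemma 1.** *Let $z\in W(I)$ with $I=(t_0,t_1)$, and suppose that $D:=\|z(t_0)\|^2+\int_I(L(z,v)+\|r(z,v)\|_{-1}^2)\,dt\le R$. Then $\sup_I\|z\|^2+\|z\|_{W(I)}^2\le C_RD$, with $C_R$ independent of $I$.*

*Proof.* Testing the residual with $z$ gives
$$\tfrac{d}{dt}\|z\|^2+\nu\|z\|_1^2\le C(1+\|z\|)\big(L(z,v)+\|r\|_{-1}^2\big).$$
Dividing by $(1+\|z\|^2)^{1/2}$ and integrating shows $\sup\|z\|\le C_R$. Now integrate the inequality itself, and use $\|\dot z\|_{-1}\le C_R(\|z\|_1+|v|)+\|r\|_{-1}$. ∎

### 2.2 A finite-rank stabilizer

**Lemma 2.** *There is a finite-dimensional space $X_0\subset V$, with $H$-orthogonal projection $\mathsf P$, and a finite list of operators*
$$K=K\mathsf P\in\mathcal L(H,\mathbb R^m),\qquad \Pi=\beta I+\mathsf P\Pi_0\mathsf P,\qquad \beta\ge1,\quad\Pi_0=\Pi_0^*\succeq0,$$
*such that for each $\mu$ some pair in the list satisfies*
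$$\langle(A(\mu)-B(\mu)K)v,\Pi v\rangle\ge2\|v\|_1^2\qquad(v\in V).\tag{2}$$

*Proof.* Fix $\mu$. The operator $A_0=A-BK_0$ satisfies the inequality in (A1) with a larger $\omega$. The semigroup $T(t)=e^{-tA_0}$ is analytic, compact and exponentially stable, and $\|T(t)^*\|_{H\to V}\le C(1+t^{-1/2})$. Therefore $Z=\int_0^\infty T(t)^*T(t)\,dt$ is compact from $H$ to $V$.

The identity $2\langle A_0v,Zv\rangle=\|v\|^2$ holds on the domain of $A_0$, and by density on $V$. Thus $\langle A_0v,(I+2\omega Z)v\rangle\ge\nu\|v\|_1^2$.

Let $\mathsf P_n$ project onto the first $n$ eigenvectors of the Riesz map $V\to V'$. By compactness, $\mathsf P_nZ\mathsf P_n\to Z$ in $\mathcal L(H,V)$ and $K_0\mathsf P_n\to K_0$. For large $n$ the truncated operators satisfy the last inequality with $\nu/2$, also at nearby parameters. Rescale, and cover $\mathcal P$ by finitely many such neighbourhoods. ∎

Fix such a pair for each $\mu$ and write $\|v\|_\Pi^2=(\Pi v,v)$. Consider
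$$\dot\eta+(A-BK)\eta-2F(z,\eta)=f.\tag{3}$$
By (2), (A2) and Young's inequality,
$$\tfrac d{dt}\|\eta\|_\Pi^2\le-3\|\eta\|_1^2+C_1\|z\|^2\|z\|_1^2\|\eta\|^2+2\langle f,\Pi\eta\rangle .$$
For $z\in W$ the coefficient $\|z\|^2\|z\|_1^2$ is integrable. Gronwall's lemma and the method of continuity then show that $\eta\mapsto(f,\eta(0))$ is an isomorphism $W\to\mathcal V'\times H$. Moreover, uniformly for bounded $\|z\|_W$,
$$\|\eta\|_{\mathcal V}\le C\|f\|_{L^1(0,\infty;H)}\quad\text{if }\eta(0)=0.\tag{4}$$
Finally, there are $c_0\in(0,\frac12]$ and $\kappa>0$ such that, whenever $f=F(\eta,\eta)-r$ and $\|\eta\|\le c_0$,
$$\tfrac d{dt}\|\eta\|_\Pi^2\le-\|\eta\|_1^2+C_1\|z\|^2\|z\|_1^2\|\eta\|^2+\kappa\|r\|_{-1}^2.\tag{5}$$

## 3 A certified statistical POD approach for optimal control problems

Let $\mathcal O$ be the set of triples $(\mu,y,u)$ such that $(y,u)$ is optimal for $\mu\in\mathcal P$. Proposition 1 below shows that $\mathcal O$ is compact and has a point over every $\mu$.

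Let $(\phi_j)$ be the orthonormal basis of $\mathcal U$ formed by the Laguerre functions times the unit vectors of $\mathbb R^m$. When several controls are optimal, we select the one whose coefficient sequence is lexicographically smallest. This defines $o^*(\mu)=(\mu,y^*(\mu),u^*(\mu))$.

**Offline Stage**

Draw $\mu_1,\dots,\mu_N$ independently and compute $y_i=y^*(\mu_i)$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of
$$Gv=\frac1N\sum_{i=1}^N\int_0^\infty(y_i(t),v)_V\,y_i(t)\,dt .$$
Let $U^\ell$ be the span of the $\ell$ leading eigenvectors, omitting those with eigenvalue zero. This is the SPOD space of [1], in continuous time and in the $V$ inner product. Writing $P_X$ for the $V$-orthogonal projection onto $X$, we have
$$\mathcal E(\ell):=\sum_{j>\ell}\lambda_j=\frac1N\sum_i\|y_i-P_{U^\ell}y_i\|_{\mathcal V}^2,$$
and no space of dimension $\ell$ gives a smaller value. The reduced space is $X=X_0+U^\ell$.

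**Online Stage**

A *plan* is any pair $(z,v)\in W\times\mathcal U$. It need not satisfy any equation. For a state $x\in H$ and a constant $\Lambda$, its *certificate* is
$$\Phi(x;z,v)=J(z,v)+\Lambda e^{\Lambda S}\sqrt E,$$
where
$$S=\int_0^\infty(\|z\|_1^2+|v|^2)\,dt,\qquad E=\|x-z(0)\|_\Pi^2+\kappa\int_0^\infty\|r(z,v)\|_{-1}^2\,dt .$$
With $W_X=H^1(0,\infty;X)$, the reduced problem is
$$\Phi_X(x)=\min_{(z,v)\in W_X\times\mathcal U}\Phi(x;z,v).\tag{6}$$
The minimum exists, because Lemma 1 bounds minimizing sequences and $J$, $S$, $E$ are weakly lower semicontinuous.

> **Algorithm 1: Certified SPOD feedback**
> 1. Choose update times $0=t_0<t_1<\dots$, finite in number or tending to infinity.
> 2. At time $t_k$, compute a minimizer $(z,v)$ of (6) with $x=y(t_k)$.
> 3. Until the next update, apply $u(t)=v(t-t_k)+K\big(y(t)-z(t-t_k)\big)$ to the full system.

**Theorem 1.** *Assume (A1)–(A3). There are $\Lambda,C,c,\theta>0$ such that the following holds for every $N\ge1$, with*
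$$\Delta=\mathcal E(\ell)^\theta+\exp(-cN^{1/M}).$$

*(a) Almost surely, $\mathcal E(\ell)\le C\exp(-c\,\ell^{1/(M+2)})$ for all $\ell$.*

*With probability at least $1-Ce^{-cN}$, simultaneously for all $\ell$:*

*(b) $\|y^*(\mu)-P_{U^\ell}y^*(\mu)\|_{\mathcal V}\le C\Delta$ for almost every $\mu$.*

*(c) For every $\mu\in\mathcal P$, every $x\in H$ with $\Delta+\|x-x(\mu)\|\le1/C$, and every choice of update times, the closed-loop solution of Algorithm 1 from $x$ is global, tends to zero in $H$, and satisfies*
$$J(y,u)\le J^*(\mu)+C\big(\Delta+\|x-x(\mu)\|\big).$$

Thus an excess cost of at most $\varepsilon$ for all parameters is achieved, with probability at least $1-\delta$, by
$$N=O\big(\log^M(1/\varepsilon)+\log(1/\delta)\big),\qquad \ell=O\big(\log^{M+2}(1/\varepsilon)\big).$$
Neither $X_0$, nor $\Lambda$, nor the admissible size of the perturbation $x-x(\mu)$ depends on $\varepsilon$.

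**Remark 3.1.** Let $x_X$ be the $H$-orthogonal projection of $x$ onto $X$. For $z(0)\in X$,
$$\|x-z(0)\|_\Pi^2=\|x_X-z(0)\|_\Pi^2+\beta(\|x\|^2-\|x_X\|^2),\qquad Kx=Kx_X .$$
The controller therefore measures only the reduced coordinates and the energy. The integrands in (6) are polynomials of degree at most four in $(z,\dot z,v)$. If $A$ and $B$ do not depend on $\mu$, neither does the controller.

**Remark 3.2.** Nonuniqueness does occur under (A1)–(A3). Take $\dot y_1=-y_1-y_2^2$, $\dot y_2=-y_2+u$, $x=(a,0)$ and $q=|y|^2$. Then
$$J=\frac{a^2}2+\int_0^\infty\big((1-ae^{-t})y_2^2+u^2\big)\,dt+O(\|u\|_{\mathcal U}^4).$$
For large $a$ the control $u=0$ is not optimal, while $J$ is even in $u$.

## 4 Closed-loop cost of the reduced feedback

The next result holds for any reduced space. Its comparison trajectory may come from any regulator, optimal or not.

**Theorem 2.** *For every $R>0$ there are $\Lambda$ and $C$ such that the following holds for all $\mu$.*

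*(a) Run Algorithm 1 with arbitrary plans, requiring only that each new plan has a certificate no larger than that of the remaining part of the old one. If $\|x\|\le R$ and the first certificate $\Phi_0$ is at most $R$, then $y\in W$ and $J(y,u)\le\Phi_0$.*

*(b) Let $(\bar y,\bar u)\in W\times\mathcal U$ satisfy $r(\bar y,\bar u)=0$, $\|\bar y(0)\|\le R$ and $J(\bar y,\bar u)\le R$. For every finite-dimensional $X\subset V$ and every $x\in H$,*
$$\Phi_X(x)\le J(\bar y,\bar u)+C\big(\operatorname{dist}_W(\bar y,W_X)+\|x-\bar y(0)\|\big).$$

Minimizers of (6) meet the requirement in (a), since $W_X\times\mathcal U$ is invariant under left shifts.

*Proof.* (a) Let $\Phi(t)$, $J(t)$, $S(t)$, $E(t)$ be the quantities formed with the state $y(t)$ and the remaining part of the current plan $(z,v)$. We show that
$$\Phi(t)+\int_0^tL(y,u)\,ds\le\Phi_0.\tag{7}$$
By Lemma 1, (7) implies $\|y(t)\|\le\rho$, where $\rho$ depends only on $R$. It also implies $\sqrt{E(t)}\le R/\Lambda\le c_0/2$ if $\Lambda\ge2R/c_0$. Updates preserve (7). By continuity, it is therefore enough to show that its left side is nonincreasing between updates, as long as $\|y\|\le\rho+1$ and $\sqrt E\le c_0$.

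In this regime $\|z\|\le\rho+2$. The deviation $\eta=y-z$ solves (3) with $f=F(\eta,\eta)-r(z,v)$. Put $\sigma=\|z\|_1^2+|v|^2=-\dot S$. In $\dot E$ the residual term of (5) cancels, which leaves
$$\dot E\le-\|\eta\|_1^2+C_1(\rho+2)^2\sigma E .$$
Let $g=\sqrt{E+\delta}\le1$, with $0<\delta\le\frac12$. If $\Lambda\ge C_1(\rho+2)^2+1$, then
$$\frac d{dt}\big(\Lambda e^{\Lambda S}g\big)=\Lambda e^{\Lambda S}\Big(-\Lambda\sigma g+\frac{\dot E}{2g}\Big)\le-\frac\Lambda2\Big(\sigma g+\frac{\|\eta\|_1^2}g\Big).$$
On the other hand, $u=v+K\eta$ gives
$$L(y,u)-L(z,v)\le C_2\big(\sqrt\sigma\|\eta\|_1+\|\eta\|_1^2\big)\le\frac{3C_2}2\Big(\sigma g+\frac{\|\eta\|_1^2}g\Big).$$
Take also $\Lambda\ge3C_2$. Since $\dot J=-L(z,v)$, we obtain $\frac d{dt}(J+\Lambda e^{\Lambda S}g)\le-L(y,u)$. Integrating and letting $\delta\to0$ proves (7). Lemma 1 then bounds $\|y\|_{W(0,t)}$ uniformly, so the solution is global and belongs to $W$.

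(b) Let $z$ be the $W$-orthogonal projection of $\bar y$ onto $W_X$, and let $v=\bar u$. Then $\|z\|_W\le\|\bar y\|_W\le C$, so $S\le C$. The maps $J$, $r$ and $z\mapsto z(0)$ are Lipschitz on bounded sets. Hence $|J(z,v)-J(\bar y,\bar u)|$ and $\sqrt E$ are bounded by the stated error term. ∎

## 5 Structure of the optimal trajectories

### 5.1 Reduction to finitely many variables

Let $\Theta_kw\in\mathbb R^k$ collect the first $k$ coefficients of $w\in\mathcal U$, and let $(D_sy)(t)=y(e^st)$. Holomorphic maps take values in the complexified spaces.

**Proposition 1.** *The set $\mathcal O$ is compact in $\mathbb R^M\times W\times\mathcal U$ and has a point over every $\mu\in\mathcal P$. Moreover:*

*(a) $\mathcal O$ has a finite open cover $(\mathcal O_\iota)$ with gains $K_\iota$, integers $k_\iota$, compact boxes $\mathcal D_\iota\subset\mathcal P\times\mathbb R^{k_\iota}$, and maps $\Psi_\iota$ into $W\times\mathcal U$ that are analytic near $\mathcal D_\iota$. The pair $\Psi_\iota(\mu,a)$ is admissible for $\mu$, and every $o=(\mu,y,u)\in\mathcal O_\iota$ satisfies*
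$$(y,u)=\Psi_\iota(b_\iota(o)),\qquad b_\iota(o):=\big(\mu,\Theta_{k_\iota}(u-K_\iota y)\big)\in\mathcal D_\iota .$$

*(b) There is $s_0>0$ such that, for every optimal $y$, the map $s\mapsto D_sy\in W$ extends holomorphically to $|s|<s_0$, with norm at most $C$.*

*Proof.* *Step 1: the solution map.* Optimal pairs exist by Lemma 1 and the weak continuity of the residual. Fix $(\mu_0,y_0,u_0)\in\mathcal O$, let $K$ be the gain at $\mu_0$, and put $w_0=u_0-Ky_0$. Consider
$$e^{-s}\dot y+(A(\mu)-B(\mu)K)y=F(y,y)+B(\mu)w,\qquad y(0)=x(\mu).\tag{8}$$
Its linearization at $(\mu,s,w,y)=(\mu_0,0,w_0,y_0)$ is the isomorphism (3). By the implicit function theorem, its unique solution $\mathsf y(\mu,s,w)$ lies in $W$ and is analytic near $(\mu_0,0,w_0)$. So is $j(\mu,s,w)=J(\mathsf y,K\mathsf y+w)$.

*Step 2: compactness.* Used as a plan at a nearby $\mu$, the pair $(y_0,u_0)$ has $E=O(|\mu-\mu_0|^2)$. By Theorem 2(a), $J^*$ is upper semicontinuous, and hence bounded.

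A sequence in $\mathcal O$ therefore has a subsequence with $\mu_n\to\mu$ and $(y_n,u_n)\rightharpoonup(y,u)$, where the limit is admissible. We have
$$J(y,u)\le\liminf J^*(\mu_n)\le\limsup J^*(\mu_n)\le J^*(\mu).$$
Thus the limit is optimal and $J(y_n-y,u_n-u)\to0$. It follows that $u_n-Ky_n\to u-Ky$ in $\mathcal U$, for the gain $K$ at $\mu$. Step 1 gives $y_n\to y$ in $W$.

*Step 3: Lyapunov–Schmidt reduction.* At $(\mu_0,0,w_0)$, put $y'=\partial_w\mathsf y\,h$. Then
$$\partial_w^2j[h,h]=2J(y',Ky'+h)+\mathsf l\big(F(y',y')\big),$$
where $\mathsf l$ is a bounded linear functional on $\mathcal V'$. The first term is at least $c\|h\|_{\mathcal U}^2$, because $|h|^2\le2|Ky'+h|^2+Cq(y')$. The second tends to zero when $h\rightharpoonup0$.

Unit vectors $h_k\in\ker\Theta_k$ tend weakly to zero. Hence $\partial_w^2j$ is coercive on $\ker\Theta_k$ for some $k$. Apply the implicit function theorem to the equation $\partial_wj|_{\ker\Theta_k}=0$. All critical points near $(\mu_0,0,w_0)$ then satisfy $w=\mathsf w(\mu,s,\Theta_kw)$, with $\mathsf w$ analytic. Let $\Psi(\mu,s,a)$ be the pair $(\mathsf y,K\mathsf y+w)$ at $w=\mathsf w(\mu,s,a)$. Setting $s=0$ and using compactness proves (a).

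*Step 4: dilations.* The map $D_s$ is a bijection from admissible pairs to solution pairs of (8), and it multiplies $J$ by $e^{-s}$. Let $(\mu,y,u)\in\mathcal O$ be near the base point and put $w=u-Ky$. For small real $s$, the function $D_sw$ is close to $w_0$ and is a critical point of $j(\mu,s,\cdot)$. Therefore
$$(D_sy,D_su)=\Psi(\mu,s,\Theta_kD_sw).$$
The components of $\Theta_kD_sw$ are $e^{-s}\int_0^\infty w(t)\cdot\phi_i(e^{-s}t)\,dt$. Each $\phi_i$ is a polynomial times $e^{-t/2}$, so these are holomorphic in $|s|<1$ and jointly continuous in $(s,w)$. Since $\Psi$ has a bounded holomorphic extension near the base point, (b) holds locally on $\mathcal O$. Compactness completes the proof. ∎

### 5.2 Approximation in time

**Proposition 2.** *There are orthogonal projections $T_n$ in $L^2(0,\infty)$, of rank at most $Cn^2$, such that every optimal $y$ and every finite-dimensional $X\subset V$ satisfy*
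$$\|y-T_ny\|_{\mathcal V}\le Ce^{-n},\qquad \operatorname{dist}_W(y,W_X)\le C\|y-P_Xy\|_{\mathcal V}^{1/4}.\tag{9}$$

*Proof.* We first show that
$$\|y\|_{W(0,t)}\le Ct^{1/2},\qquad\|y\|_{W(t,\infty)}\le Ct^{-1/4}.\tag{10}$$
Since $\|y\|_W\le C$, only small $t$ matters in the first bound and only large $t$ in the second.

Test $\partial_wj=0$ with $h=u\mathbf 1_{(0,t)}$. By (4),
$$\|h\|_{\mathcal U}^2\le C\|y'\|_{\mathcal V}\le C\sqrt t\,\|h\|_{\mathcal U},$$
so $\int_0^t|u|^2\le Ct$. Apply (5) with $z\equiv x(\mu)$ and $\eta=y-x(\mu)$, for which $\|r\|_{-1}\le C(1+|u|)$. This gives $\|\eta(t)\|^2+\int_0^t\|\eta\|_1^2\le Ct$ as long as $\|\eta\|\le c_0$, and hence on a fixed initial interval. Together with $\|\dot y\|_{-1}\le C(\|y\|_1+|u|)$, this proves the first bound.

For the second, choose $t'\le t$ with $\|y(t')\|^2\le C/t$. The remaining trajectory is optimal from $y(t')$. By Theorem 2(a) with the zero plan, its cost is at most $C\|y(t')\|$. Lemma 1 now gives (10).

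The substitution $Y(\tau)=e^{\tau/2}y(e^\tau)$ is an isometry from $\mathcal V$ to $L^2(\mathbb R;V)$ that turns $e^{s/2}D_s$ into translation. Proposition 1(b) and Cauchy's estimates give $\|Y^{(n)}\|_{L^2}\le C_3^{n+1}n!$. Cover $[-4n,4n]$ by $O(n)$ disjoint intervals of length $h=1/(eC_3)$. Piecewise Taylor polynomials of degree $n-1$ have total error at most $h^n\|Y^{(n)}\|_{L^2}/n!\le Ce^{-n}$. By (10), the norm of $Y$ outside $[-4n,4n]$ is also at most $Ce^{-n}$. The projection onto these piecewise polynomials, transported back, is $T_n$.

For the second estimate in (9), differentiating $D_sy$ at $s=0$ gives $\|t\dot y\|_W\le C$. Hence $\|\dot y\|_{W(t,\infty)}\le C/t$. For $0<h'\le h\le1$ and $t=h^{2/3}$,
$$\|y-y(\cdot+h')\|_W\le C(\sqrt t+h/t)\le Ch^{1/3}.$$
Let $M_hy(t)=h^{-1}\int_t^{t+h}y$. This operator has norm at most $C/h$ from $\mathcal V$ to $W$. With $\tau=\|y-P_Xy\|_{\mathcal V}$, we obtain
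$$\|y-M_hP_Xy\|_W\le C(h^{1/3}+\tau/h).$$
Take $h=\tau^{3/4}$ if $0<\tau\le1$, and let $h\to0$ if $\tau=0$. The case $\tau>1$ is trivial. ∎

### 5.3 Analytic charts across jumps and bifurcations

The integers $k_\iota$ are not controlled, and the maps $\Psi_\iota$ are sampled only on thin sets. Real-analytic geometry removes both difficulties. A set or map is called *definable* if it is described by a first-order formula involving polynomials and analytic functions restricted to compact boxes. We recall three facts.

**Theorem 3.**

*(i) [19] A definable family of nonempty sets has a definable selection. A definable map on $\mathcal P$ is continuous on a definable open set of full measure. The closure of a bounded definable set is subanalytic, of the same dimension.*

*(ii) (Hironaka's uniformization, [20, Theorem 0.1]) A compact subanalytic set of dimension $M$ is the image, under an analytic map, of a compact analytic manifold of dimension $M$.*

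*(iii) (Frisch [21]) The ring of germs of real-analytic functions on a finite union of compact boxes is Noetherian.*

Let $\mathbb B$ be the closed unit ball of $\mathbb R^M$, and let $\mathbb B_2=\{\xi\in\mathbb C^M:|\xi|<2\}$.

**Proposition 3.** *For every $\varrho>0$ there are finitely many holomorphic maps $\chi_j=(\hat\mu_j,\hat y_j,\hat u_j)$ on $\mathbb B_2$, with images of diameter at most $\varrho$, such that:*

*(a) $\chi_j(\mathbb B)\subset\mathcal O$, the sets $\hat\mu_j(\mathbb B)$ cover $\mathcal P$, and $o^*(\mu)\in\bigcup_j\chi_j(\mathbb B)$ for almost every $\mu$.*

*(b) For each $j$ there are an open cube $Q_j\subset\mathcal P$ and an analytic diffeomorphism $\gamma_j$ of $Q_j$ into $\mathbb B$ with $\chi_j\circ\gamma_j=o^*$ on $Q_j$.*

*Proof.* Embed the boxes $\mathcal D_\iota$ disjointly in one Euclidean space by appending constant coordinates. Call their union $\mathcal D$, and let $\Psi$ be the resulting analytic map. Over each $\mu$, the optimal pairs are exactly the values of $\Psi$ at the minimizers of $J\circ\Psi$.

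Let $c_i(b)$ be the $i$-th coefficient of the control in $\Psi(b)$. By Theorem 3(iii), finitely many of the functions $c_i(b)-c_i(b')$ on $\mathcal D\times\mathcal D$ generate the ideal of all of them. So finitely many coefficients determine the control, and the lexicographic rule involves only finitely many minimizations. Theorem 3(i) then gives a definable map $\gamma(\mu)=(\mu,a(\mu))\in\mathcal D$ with
$$\Psi(\gamma(\mu))=(y^*(\mu),u^*(\mu)).$$
In particular $o^*$ is measurable.

Let $\mathcal P_0$ be a definable open set of full measure on which $\gamma$ is continuous, and let $\Gamma$ be the closure of $\gamma(\mathcal P_0)$. Over $\mathcal P_0$, the set $\Gamma$ coincides with $\gamma(\mathcal P_0)$. All its points give optimal pairs, because $\mathcal O$ is closed. Uniformizing $\Gamma$ and composing with $\Psi$ yields a compact $M$-dimensional manifold $\mathcal M$ and an analytic map $\chi=(\hat\mu,\hat y,\hat u):\mathcal M\to\mathcal O$. It satisfies $\hat\mu(\mathcal M)=\mathcal P$, and $\chi=o^*\circ\hat\mu$ on $\hat\mu^{-1}(\mathcal P_0)$.

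Discard the components of $\mathcal M$ on which $\hat\mu$ nowhere has rank $M$. Their images are null by Sard's theorem. The image of the remaining components is compact and dense, so it is still $\mathcal P$. On these components $\hat\mu$ has rank $M$ on a dense open set, by analyticity.

Cover them by finitely many small coordinate balls, rescaled to $\mathbb B$. This gives (a). In each ball, $\hat\mu$ maps some open set diffeomorphically onto a cube in $\mathcal P_0$, which gives (b). ∎

## 6 Risk of statistical POD

We recall two classical inequalities.

**Theorem 4.**

*(i) (Brudnyi–Ganzburg [22]) If $p$ is a real polynomial of degree at most $n$, $Q\subset\mathbb R^M$ is a cube and $Q'\subset Q$ is measurable, then $\sup_Q|p|\le(4M|Q|/|Q'|)^n\sup_{Q'}|p|$.*

*(ii) (Vapnik–Chervonenkis inequality, see [23]) On a class of sets of VC dimension $D$, the empirical and true probabilities differ uniformly by at most $C\sqrt{D/N}+t$, with probability at least $1-e^{-2Nt^2}$. The sets $\{f\ge0\}$, with $f$ in a linear space of dimension $D$, have VC dimension at most $D$.*

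**Proposition 4.** *After shrinking the cubes $Q_j$, there is $\theta>0$ such that the following holds with probability at least $1-Ce^{-cN}$. Each $Q_j$ contains a sample. Moreover, every Hilbert-space-valued function $g$ that is holomorphic and bounded by $1$ on $\mathbb B_2$, and real at real points, satisfies*
$$\sup_{\mathbb B}\|g\|\le C\big(\tau_j^\theta+e^{-cN^{1/M}}\big),\qquad \tau_j^2=\frac1N\sum_{\mu_i\in Q_j}\|g(\gamma_j(\mu_i))\|^2,$$
*for every $j$.*

*Proof.* We may assume that $N$ is large. Testing against real unit vectors reduces the claim to scalar $g$.

By Theorem 4(i), a polynomial of degree at most $n$ satisfies $|p|\ge(8M)^{-n}\sup_{Q_j}|p|$ on at least half of $Q_j$. That set has probability at least some fixed $\delta_0>0$. Let $n_0=\lfloor cN^{1/M}\rfloor$ with $c$ small. Apply Theorem 4(ii), with accuracy $\delta_0/2$, to the sets $Q_j\cap\{p^2\ge t\}$ with $\deg p\le n_0$. With the stated probability,
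$$\sup_{Q_j}|p|\le C(8M)^n\Big(\frac1N\sum_{\mu_i\in Q_j}p(\mu_i)^2\Big)^{1/2}\qquad(\deg p\le n\le n_0).\tag{11}$$
Taking $p=1$ shows that $Q_j$ contains a sample.

The functions $g\circ\gamma_j$ are holomorphic and bounded by $1$ on a fixed complex neighbourhood of the centre of $Q_j$. Choose $Q_j$ beforehand so small that their Taylor polynomials of degree $n$ have error at most $C(8Me)^{-n}$ on $Q_j$. Then (11) gives
$$\sup_{Q_j}|g\circ\gamma_j|\le C(8M)^n\big(\tau_j+(8Me)^{-n}\big).$$
Take the largest $n\le n_0$ with $\tau_j\le(8Me)^{-n}$. The right side is at most $Ce^{-n}$, and hence at most
$$\delta:=C\big(\tau_j^{1/\log(8Me)}+e^{-n_0}\big).$$

So $|g|\le\delta$ on a fixed real ball inside $\gamma_j(Q_j)$, and we may assume $\delta\le1$. Given $\xi\in\mathbb B$, restrict $g$ to the complex line through $\xi$ and the centre of that ball. This line meets $\mathbb B_2$ in a disc of radius between $\sqrt3$ and $2$, and both points lie within distance $1$ of its centre. The function is bounded by $\delta$ on a segment of fixed length, whose harmonic measure at $\xi$ is at least some fixed $\theta'>0$. The two-constants theorem gives $|g(\xi)|\le\delta^{\theta'}$. ∎

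*Proof of Theorem 1.* (a) The Taylor polynomial of $\hat y_j$ of degree $2n$ has error at most $Ce^{-n}$ on $\mathbb B$. The coefficients of these polynomials span a space $Z_n\subset W$ of dimension at most $Cn^M$. Almost surely every $y_i$ lies in some $\hat y_j(\mathbb B)$, so $\|y_i-\tilde y_i\|_W\le Ce^{-n}$ for some $\tilde y_i\in Z_n$.

By (9), $\|y_i-T_n\tilde y_i\|_{\mathcal V}\le Ce^{-n}$. All functions in $T_nZ_n$ take values in one subspace of $V$ of dimension at most $Cn^{M+2}$. By the optimality of POD, $\mathcal E(\ell)\le Ce^{-2n}$ whenever $\ell\ge Cn^{M+2}$.

(b) Apply Proposition 4 to a fixed multiple of $g=(I-P_{U^\ell})\hat y_j$, with values in $\mathcal V$. This function depends on the samples, which is allowed because the proposition holds for all $g$ at once. By Proposition 3(b), $\tau_j^2\le C\mathcal E(\ell)$. After decreasing $\theta$ and $c$, and using (9), we obtain
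$$\|(I-P_{U^\ell})\hat y_j(\xi)\|_{\mathcal V}+\operatorname{dist}_W(\hat y_j(\xi),W_X)\le C\Delta\qquad(\xi\in\mathbb B).\tag{12}$$
Proposition 3(a) gives (b).

(c) Take $\Lambda$ from Theorem 2 with $R=1+\sup_\mu\max\{J^*(\mu),\|x(\mu)\|\}$. Every $\mu$ equals some $\hat\mu_j(\xi)$, and $(\hat y_j(\xi),\hat u_j(\xi))$ is optimal for it. By Theorem 2(b) and (12),
$$\Phi_X(x)\le J^*(\mu)+C\big(\Delta+\|x-x(\mu)\|\big)\le R .$$
Theorem 2(a) completes the proof. ∎

### 6.1 Sharpness of the exponents

**Proposition 5.** *There is a problem satisfying (A1)–(A3) for which, for all $\ell,N\ge1$ and all samples,*
$$\mathbb E_\mu\|y^*(\mu)-P_{U^\ell}y^*(\mu)\|_{\mathcal V}^2\ge\exp\big(-C\min\{\ell^{1/(M+2)},N^{1/M}\}\big).$$

*Proof.* Take $F=0$, $B=0$, $q=\|\cdot\|^2$ and uniform $\mu$. Let $A$ be self-adjoint, with $V=D(A^{1/2})$ and a $V$-orthonormal eigenbasis $\psi_{n\alpha j}$. The indices are $n\ge1$, $\alpha\in\{0,\dots,n-1\}^M$ and $1\le j\le n^2$, and the eigenvalues are $a_{nj}=ne^{j/n}$. With orthonormal Legendre polynomials $L_\alpha$, set
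$$x(\mu)=\sum e^{-C_0n}L_\alpha(\mu)\psi_{n\alpha j}.$$
This map is analytic if $C_0$ is large.

The $n$-th block has dimension $n^{M+2}$. The compression of $\mathbb E\int y^*\otimes y^*\,dt$ to it is $e^{-2C_0n}I\otimes\mathsf C$, where $\mathsf C_{ij}=(a_{ni}+a_{nj})^{-1}$. The formula for the inverse of a Cauchy matrix, together with $\int_0^\infty\log\coth s\,ds=\pi^2/8$, gives
$$(\mathsf C^{-1})_{ii}=2a_{ni}\prod_{j\ne i}\coth^2\frac{|i-j|}{2n}\le2ne^{(1+\pi^2)n}.$$
Taking the trace shows that the compression is at least $e^{-Cn}I$.

It remains to find a unit vector in the block orthogonal to $U^\ell$. If $\ell<n^{M+2}$, one exists by counting dimensions. If $N<n^M$, take $\sum_\alpha\beta_\alpha\psi_{n\alpha1}$ with $\sum_\alpha\beta_\alpha L_\alpha(\mu_i)=0$ for all $i$. This vector is orthogonal to all snapshots. ∎

### 6.2 Efficient computation of the plan

Problem (6) is nonconvex. By Theorem 2(a), however, only the first plan needs to be nearly optimal. At later updates the controller may keep its plan or accept any improvement.

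**Proposition 6.** *Let $A$ and $B$ be polynomial in $\mu$, and let $\Delta\le\varepsilon\le1/3$. With probability at least $1-Ce^{-cN}$, the samples can be preprocessed so that the following holds. For every $\mu$, a plan in $W_X\times\mathcal U$ with*
$$\Phi(x(\mu);z,v)\le J^*(\mu)+C\varepsilon$$
*is selected in at most $CN\log^C(1/\varepsilon)$ arithmetic operations and comparisons.*

*Proof.* Let $b(o)\in\mathbb R^d$ concatenate the linear maps $b_\iota(o)$, and put $o_i=o^*(\mu_i)$. Use Proposition 1(a) and a Lebesgue number of the cover. For a small constant $r_0$, define $\zeta_i(o)=b(o-o_i)/r_0$. There are then $\varrho>0$ and uniformly bounded holomorphic maps $\Psi^{(i)}$ on $\{|\zeta|_\infty<2\}$ with the following properties. If $\|o-o_i\|\le\varrho$, then $|\zeta_i(o)|_\infty\le\frac14$. If in addition $o=(\mu,y,u)\in\mathcal O$, then $(y,u)=\Psi^{(i)}(\zeta_i(o))$. We use Propositions 3 and 4 with this $\varrho$.

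*Preprocessing.* Let $n=\lceil C\log(1/\varepsilon)\rceil$. For each $i$, compute the polynomial $p_i(\zeta)=\sum_{|\alpha|\le n}c_\alpha\zeta^\alpha$, with coefficients in $W\times\mathcal U$, that minimizes
$$\frac1N\sum_{k:\,\|o_k-o_i\|\le\varrho}\|p_i(\zeta_i(o_k))-(y_k,u_k)\|^2+e^{-2n}\sum_\alpha\|c_\alpha\|^2 .$$
This is a linear least-squares problem, whose coefficients are combinations of the samples. The Taylor polynomial of $\Psi^{(i)}$ gives a value at most $Ce^{-2n}$. Hence $\sum\|c_\alpha\|^2\le C$, and $p_i$ is uniformly bounded on $|\zeta|_\infty\le\frac34$.

Given a chart $\chi_j$, choose $i$ with $\mu_i\in Q_j$. The function
$$g=p_i\circ\zeta_i\circ\chi_j-(\hat y_j,\hat u_j)$$
is holomorphic and bounded on $\mathbb B_2$. All samples in $Q_j$ enter the fit, so $\tau_j\le Ce^{-n}$. Proposition 4 gives $\sup_{\mathbb B}\|g\|\le C\varepsilon$.

Project the state component of each $p_i$ orthogonally in $W$ onto $W_X$. By (12), for every $\mu$ there are $i$ and $\zeta\in[-\frac12,\frac12]^d$ such that the resulting plan $p_i(\zeta)$ is within $C\varepsilon$ of an optimal pair.

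*Online computation.* On these cubes $S$ is bounded, so
$$\Phi\le f_i(\zeta):=J+C'(\varepsilon+E/\varepsilon).$$
Each $f_i$ is a polynomial of degree at most $4n$, with gradient $O(1/\varepsilon)$. Its coefficients are assembled from precomputed inner products, from $\mu$, and from the measurements of Remark 3.1. By the previous paragraph, $\min_{i,\zeta}f_i\le J^*(\mu)+C\varepsilon$.

Whether a polynomial of degree $D\ge2$ in $d$ variables goes below a given level on a box can be decided in $D^{O(d)}$ operations [24]. Here $d$ is fixed. Bisection, first on the level and then on the box, finds an $\varepsilon$-minimizer of each $f_i$ with $O(\log(1/\varepsilon))$ such decisions. ∎

## 7 Distributed control for the heat equation

We now show why the Galerkin controller of [1] has to be modified. That controller evaluates the optimal feedback of the Galerkin model at the $H$-orthogonal projection of the state.

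Let $A=-\partial_{\xi}^2$ on $(0,1)$ with Neumann conditions. It has eigenvalues $a_j=\pi^2j^2$ and $L^2$-orthonormal eigenfunctions $\psi_j$, $j\ge0$. Put $\vartheta(a)=(1-a)/(1+a)$. Define $v=\sum v_j\psi_j$ by $v_j=2^{-j}$ for $j\ge1$, with $v_0>0$ chosen so that $(v,\vartheta(A)v)=1$. Consider
$$\dot y+Ay=Bu,\qquad B=(I-A)v,\qquad x(\mu)=\mu v,\qquad q(y)=\|y\|^2 .$$
Assumptions (A1)–(A3) hold, and uncontrolled solutions are bounded.

**Proposition 7.** *Almost surely $U^1=\operatorname{span}\{v\}$, and the projection error is zero. Nevertheless, for every $\mu\ne0$:*

*(a) The Galerkin controller on $U^1$ makes the solution grow exponentially.*

*(b) For every $n$, the Galerkin controller on $X=\operatorname{span}\{\psi_0,\dots,\psi_n,v\}$ is not optimal.*

*Proof.* The pair $y^*=\mu e^{-t}v$, $u^*=-\mu e^{-t}$ is admissible. With the adjoint $\mu e^{-t}(I+A)^{-1}v$, the first variation of $J$ at this pair is
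$$2\mu\big[(v,\vartheta(A)v)-1\big]\int_0^\infty e^{-t}u'(t)\,dt,\tag{13}$$
where $u'$ is the variation of the control. It vanishes, so by strict convexity this pair is the unique optimum.

(a) We have
$$(B,v)=1+\sum_jv_j^2a_j\vartheta(a_j)\le1+\tfrac{\pi^2}4\vartheta(\pi^2)<0.$$
The scalar Galerkin regulator is therefore $u=g\,(y,v)$ with $g>0$. The function $s\mapsto(B,(s+A)^{-1}v)$ tends to $+\infty$ as $s\downarrow0$ and to $0$ as $s\to\infty$. So it equals $1/g$ at some $s>0$. For $\zeta=(s+A)^{-1}v$, the closed loop satisfies $\frac d{dt}(y,\zeta)=s(y,\zeta)$. Since $(v,\zeta)>0$, the solution grows exponentially.

(b) The pair $(y^*,u^*)$ also solves the Galerkin model. Its first variation there is (13), with $A$ replaced by its compression $A_X$. This compression replaces the eigenvalues $a_j$, $j>n$, by their $v_j^2$-weighted mean. Since $\vartheta$ is strictly convex, $(v,\vartheta(A_X)v)<1$. Compactly supported variations $u'$ of mean zero are admissible, so the pair is not optimal for the Galerkin model.

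If the Galerkin controller were optimal for the full system, its trajectory would be $y^*$. As $y^*$ lies in $X$, it would also be the optimal Galerkin trajectory, a contradiction. ∎

By Theorem 2, Algorithm 1 on $X_0+U^1$ is exactly optimal for this problem.

## 8 Dirichlet boundary control for the Navier–Stokes equations

Let $\Xi\subset\mathbb R^2$ be a bounded Lipschitz domain, and let the viscosity $\nu>0$ be arbitrary. Denote by $H_\sigma$ and $V_\sigma$ the closures of the solenoidal test functions in $L^2$ and $H^1$. Let $\bar y(\mu)\in H^1(\Xi)^2$ be an analytic family of steady flows, possibly unstable, with Dirichlet data. One example is a nonsingular branch generated by a random inflow.

We allow distributed actuators $f_k\in L^2(\Xi)^2$ and boundary profiles with solenoidal liftings $g_k\in H^1(\Xi)^2$. Write the velocity perturbation as $\mathbf y=w+\sum a_kg_k$ with $w\in V_\sigma$. The inputs are the amplitudes $u^d$ of the distributed actuators and the rates $u^b=\dot a$. For $\varphi\in V_\sigma$,
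$$\langle\dot w,\varphi\rangle+\nu(\nabla\mathbf y,\nabla\varphi)-(\bar y\otimes\mathbf y+\mathbf y\otimes\bar y,\nabla\varphi)=(\mathbf y\otimes\mathbf y,\nabla\varphi)+\sum_ku^d_k(f_k,\varphi)-\sum_ku^b_k(g_k,\varphi).$$
This has the form (1) for the state $y=(w,a)$. We use the vorticity cost $q(y)=\|\nabla\times\mathbf y\|_{L^2}^2+|a|^2$, and any analytic family of initial states in $V$.

Ladyzhenskaya's inequality $\|v\|_{L^4}^2\le C\|v\|_{L^2}\|v\|_{H^1}$ gives the inequality in (A1) and the first bound in (A2). Since $\|\nabla w\|_{L^2}=\|\nabla\times w\|_{L^2}$, the form $q$ is coercive on $V$, which gives the second bound.

**Corollary 1.** *Theorem 1 holds for this problem whenever the linearizations are stabilizable and each initial state has finite cost. No restriction is placed on the Reynolds number or on the size of the initial perturbation.*

For example, take no boundary profiles, and let the $f_k$ be sufficiently many Stokes eigenfunctions. Damping these modes stabilizes every initial state by the energy inequality, as in [25]. In that case (A3) holds for all data.

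## Concluding remarks

With a residual penalty and a fixed finite-rank stabilizer, statistical POD yields a stabilizing, $\varepsilon$-optimal feedback for the full nonlinear system. The numbers of full-order solves, modes and online planning operations are polylogarithmic in $1/\varepsilon$, even when the optimal control jumps or bifurcates.

The results have several limits. The constants come from compactness and resolution of singularities, so they are not explicit, and the algorithms use some of them. The offline trajectories are assumed to be exact global optima. Sharpness is proved for the projection error, not for the cost. The Neumann-controlled Burgers problem and the outflow condition of [1] are not covered, and boundary inputs are penalized here through their rates. Extending the theory to those settings, and bounding the tensor train ranks of the reduced feedback, remain open.
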